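# Reliability of work extraction at all rates simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability of missing one prescribed work target decays with an optimal exponent given by Petz Rényi divergences under Gibbs-preserving operations, and by sandwiched Rényi divergences under thermal operations. An engine, however, has a whole work distribution. For independent copies of a known finite-dimensional state, we determine exactly which collections of exponents, one for each target rate, a single Gibbs-preserving protocol can attain. The answer is a single-letter criterion involving the $\alpha$-$z$ Rényi divergences on the triangle $\max\{\alpha,1-\alpha\}\le z\le1$, whose edges are the Petz, sandwiched and reverse sandwiched families. For a state with energetic coherence, one protocol can attain a finite positive Petz exponent only at isolated rates. If the state also has full rank, a protocol that is nowhere less reliable than the best thermal protocol can improve on it below a critical rate, but not above. These results follow from a one-shot formula for the optimal risk of every finite decision problem between two quantum states, tight up to factors linear in the numbers of outcomes and of distinct eigenvalues.

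---

***Introduction.***— From $n$ copies of a state $\rho$ one can extract work at the rate $D(\rho\|\tau)$, where $\tau$ is the thermal state [1,2]. Watanabe, Regula, Tomamichel and Takagi [3] determined how fast the failure probability can vanish at a smaller target rate $r$. For coherent inputs they found a larger exponent under Gibbs-preserving operations (GPO) than under thermal operations (TO). The two exponents are governed by different quantum Rényi divergences.

In that problem the battery has two levels, and the protocol is redesigned for every $r$. The resulting curve is therefore an envelope over different machines. A single machine delivers a random amount of work, and its user cares about small and large shortfalls together. We ask which large-deviation statistics of work a single machine can have.

For commuting states the question adds nothing, because the optimal tests for different targets are nested and can be performed together. For noncommuting states they need not be compatible. The problem becomes one about measurements with many outcomes, which the quantum Hoeffding bound [4] does not describe.

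We solve this problem for every finite-dimensional $\rho$. The Petz and sandwiched divergences turn out to be two edges of one triangle of $\alpha$-$z$ Rényi divergences [5], and the whole triangle determines the attainable statistics. The solution also shows what the advantage found in Ref. [3] costs at other rates.

The main tool extends a known principle of binary testing. There the optimal error is comparable to that of the Nussbaum–Szkoła distributions, by the lower bound of Ref. [6] and the upper bound of Li [7], which Cheng and Liu recently sharpened to a constant factor [8]. We obtain a corresponding formula for arbitrary losses and any number of outcomes. It uses the individual principal angles between eigenspaces, whereas the Nussbaum–Szkoła distributions retain only the sums of their squared cosines.

Several other works are close to ours. The regularized measured Rényi divergence is known for each order separately [9]. Lipka-Bartosik et al. [10] bounded the large-deviation performance of converting a pair of states into a commuting pair. Verhagen, Tomamichel and Haapasalo [11] interpreted $\alpha$-$z$ divergences through conversions between a special class of pairs, called flat. Zeng [12] showed that the Petz exponent cannot be kept when the phase of a qubit input is unknown. The obstruction found here is present even when the input is known exactly.

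***Quantum thermodynamics.***— We fix a $d$-dimensional system with Hamiltonian $H$ and thermal state $\tau=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$. Copies do not interact, and logarithms are natural. A channel is Gibbs-preserving if it sends the input thermal state to the output thermal state. It is thermal if it is a limit of channels built from thermal ancillas, energy-conserving unitaries and partial traces.

Our battery is a finite ladder with levels $j=0,\dots,K$ of energy $j/\beta$, initially in level $0$. A *protocol* is a free channel from the system and battery to the battery. Its *yield* $W$ is the final level, so that $\Pr[W=j]=\operatorname{Tr}\rho M_j$ for some POVM $\{M_j\}$.

**Proposition 1.** *A POVM describes the yield of a Gibbs-preserving protocol if and only if*
$$\operatorname{Tr}\tau M_j\le e^{-j}\quad\text{for all }j.\tag{1}$$
*For a thermal protocol, every $M_j$ also commutes with $\tau$. Every POVM that satisfies (1) and is diagonal in an energy eigenbasis comes from a thermal protocol.*

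A *profile* is a nonincreasing, right-continuous function $E:[0,\infty)\to[0,\infty)$. It is *achievable* from $\rho$ if there is one sequence of protocols, acting on $\rho^{\otimes n}$, whose yields satisfy
$$\liminf_{n\to\infty}-\frac1n\log\Pr[W_n\le nr]\ \ge\ E(r)\qquad\text{for all }r\ge0.\tag{2}$$
The task of Ref. [3] corresponds to a profile that is constant below the target rate and zero from there on.

***Quantum hypothesis testing.***— For $\alpha\in[0,1]$ and $z>0$, let
$$\psi(\alpha,z):=-\log\operatorname{Tr}\Big(\rho^{\frac{\alpha}{2z}}\tau^{\frac{1-\alpha}{z}}\rho^{\frac{\alpha}{2z}}\Big)^{z},\tag{3}$$
where $\rho^0$ is the support projector. For $\alpha<1$ this equals $(1-\alpha)D_{\alpha,z}(\rho\|\tau)$, with $D_{\alpha,z}$ the $\alpha$-$z$ Rényi divergence [5]. The choices $z=1$, $z=\alpha$ and $z=1-\alpha$ give the Petz divergence $\overline D_\alpha$, the sandwiched divergence $\widetilde D_\alpha$ and the reverse sandwiched divergence. These three lines bound the triangle
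$$\mathcal T:=\{(\alpha,z):\ \max\{\alpha,1-\alpha\}\le z\le1\}.$$
We write $D=D(\rho\|\tau)$ and $D_{\min}=\psi(0,1)$.

We use the following results on a single target [3,4]. Consider tests $0\le M\le I$ with $\operatorname{Tr}\tau^{\otimes n}M\le e^{-nr+o(n)}$, where $r>0$. The best exponent of $\operatorname{Tr}\rho^{\otimes n}(I-M)$ is $B_{\rm GPO}(r)$ for unrestricted tests and $B_{\rm TO}(r)$ for tests commuting with $\tau^{\otimes n}$, where
$$B_{\rm GPO}(r)=\sup_{0<\alpha<1}\frac{\psi(\alpha,1)-(1-\alpha)r}{\alpha},\qquad B_{\rm TO}(r)=\sup_{0<\alpha<1}\frac{\psi(\alpha,\alpha)-(1-\alpha)r}{\alpha}.\tag{4}$$
We use (4) as a definition at $r=0$. For $r>D$, the smallest exponent of the success probability is, in both cases,
$$B^*(r)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(r-\widetilde D_\alpha(\rho\|\tau)\big).$$

Under thermal operations the problem is effectively classical, and different targets do not compete.

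**Proposition 2.** *A profile is achievable under thermal operations if and only if $E(r)\le B_{\rm TO}(r)$ for all $r>0$.*

***One-shot performance of many-outcome measurements.***— Suppose that outcome $j\in\{1,\dots,k\}$ incurs a loss $u_j\ge0$ when the state is $\rho$ and a loss $v_j\ge0$ when it is $\tau$. The optimal risk is
$$R:=\min_{\text{POVM}}\sum_j\big(u_j\operatorname{Tr}\rho M_j+v_j\operatorname{Tr}\tau M_j\big).$$
Let $\rho=\sum_a a\Pi_a$ and $\tau=\sum_b b\Pi'_b$ be the spectral decompositions, including zero eigenvalues. Define
$$F:=\sum_{a,b}\ \sum_{c}\ \min_j\Big\{c\,(u_ja+v_jb)+2\sqrt{c\,u_jv_j\,ab}\Big\},\tag{5}$$
where $c$ runs over the nonzero squared singular values of $\Pi'_b\Pi_a$, with multiplicity.

**Theorem 3.** *Let $\rho,\tau$ be positive semidefinite matrices, each with at most $N$ distinct eigenvalues. For every decision problem with $k$ outcomes,*
$$\frac{F}{2kN}\ \le\ R\ \le\ 3N\,F.$$

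Thus each principal angle can be assigned its own best outcome, independently of all the others. For the losses $(1,0)$ and $(0,1)$, $F$ is the Nussbaum–Szkoła error. The square-root term in (5) vanishes in that case. It is the familiar cost of an inconclusive outcome in the unambiguous discrimination of two pure states [13].

For tensor powers, $N$ is polynomial in $n$. For arbitrary states, rounding the eigenvalues up to powers of two changes $R$ by at most a factor of two. It also makes $N$ logarithmic in the ratio of the extreme nonzero eigenvalues.

***Error exponents of variable work extraction.***— For a profile $E$ and $0\le r\le s$, put
$$\mu(r,s):=\min_{r\le t\le s}\big(t+E(t)\big).$$
Our main result is the following.

**Theorem 4.** *Let $\rho$ be any finite-dimensional state. A profile $E$ is achievable under Gibbs-preserving operations if and only if, for all $0\le r\le s$, there is $(\alpha,z)\in\mathcal T$ such that*
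$$(z+\alpha-1)\,E(r)+(z-\alpha)\,s+(1-z)\,\mu(r,s)\ \le\ \psi(\alpha,z).\tag{6}$$
*In that case the protocols can be chosen so that $\Pr[W_n\ge nr]$ also has the optimal exponent $B^*(r)$ for every $r>D$.*

The three terms in (6) correspond to three groups of outcomes. Yields below $nr$ are rare under $\rho^{\otimes n}$. Yields above $ns$ are rare under $\tau^{\otimes n}$. For yields in between, only the product of the two probabilities matters. Each coefficient vanishes on one edge of $\mathcal T$. A two-level battery needs no middle group, so it sees only the Petz edge $z=1$.

The whole triangle can be recovered from the achievable profiles.

**Corollary 5.** *Let $(\rho,\tau)$ and $(\rho',\tau')$ be two systems, with functions $\psi$ and $\psi'$. Every profile achievable from $\rho'$ under Gibbs-preserving operations is also achievable from $\rho$ if and only if $\psi\ge\psi'$ throughout $\mathcal T$.*

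Convex profiles see only the other two edges.

**Corollary 6.** *Every profile achievable under Gibbs-preserving operations satisfies*
$$\min_{t\ge0}\big(\alpha E(t)+(1-\alpha)t\big)\le\psi\big(\alpha,\max\{\alpha,1-\alpha\}\big)\quad\text{for all }\alpha\in(0,1).\tag{7}$$
*For a convex profile, this condition is also sufficient.*

The necessity of (7) is a form of data processing, and its right side is $1-\alpha$ times the regularized measured Rényi divergence [9].

***Separation between the two classes of operations.***— We can now compare the two classes on entire work distributions.

**Theorem 7.** *Suppose $[\rho,\tau]\ne0$. Achievability below refers to Gibbs-preserving operations.*

*(i) Let $D_{\min}<r_*<D$, let $\alpha_*$ be the maximizer in $B_{\rm GPO}(r_*)$, and let $w=\partial_z\psi(\alpha_*,1)$. Then $w>0$. If an achievable profile satisfies $E(r)\ge B_{\rm GPO}(r_*)$ for all $r<r_*$, then*
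$$E(r)=B_{\rm GPO}(r_*)\ \text{ for }\max\{0,r_*-w\}\le r<r_*,\qquad E(r_*)\le B_{\rm GPO}(r_*)-w .$$

*(ii) Let $\rho$ also have full rank, and let $r_c\in(0,D)$ be the rate at which the maximizer in $B_{\rm TO}$ is $\alpha=\frac12$. Every achievable profile with $E\ge B_{\rm TO}$ everywhere satisfies $E=B_{\rm TO}$ on $[r_c,\infty)$. There is such a profile with $E>B_{\rm TO}$ on $(0,r_c)$ and $E(0)=D(\tau\|\rho)$.*

By part (i), attaining the Petz exponent forces a plateau just below the target and a drop at the target. One protocol can therefore attain it only at isolated rates. For a pure coherent state, $w=B_{\rm GPO}(r_*)$. A protocol that is optimal at $r_*$ then has exponent zero at every higher rate, whereas the thermal exponent stays positive up to $D$.

By part (ii), any gain over thermal operations above $r_c$ must be paid for by a loss at another rate. Below $r_c$, Gibbs-preserving operations gain without any loss elsewhere.

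***Hypothesis testing with an inconclusive outcome.***— Ji and Regula [14] showed that the Hoeffding bound can be exceeded by a test that abstains with exponentially small probability. Theorem 3 gives the exact trade-off.

**Corollary 8.** *Let $\tau$ have full rank, and let $0\le x'\le x$ and $0\le y'\le y$. Consider tests between $\rho^{\otimes n}$ and $\tau^{\otimes n}$ that may abstain. Require error exponents at least $x$ under $\rho$ and $y$ under $\tau$, and abstention exponents at least $x'$ under $\rho$ and $y'$ under $\tau$. Such tests exist if and only if all three of the following hold:*
$$\begin{aligned}
&\alpha x'+(1-\alpha)y\le\psi(\alpha,1)&&\text{for some }\alpha\in[0,1],\\
&\alpha x+(1-\alpha)y'\le\psi(\alpha,1)&&\text{for some }\alpha\in[0,1],\\
&(z+\alpha-1)x+(z-\alpha)y+(1-z)(x'+y')\le\psi(\alpha,z)&&\text{for some }(\alpha,z)\in\mathcal T.
\end{aligned}$$

The first two conditions are Hoeffding bounds. The third says when the two corresponding tests can be combined into one measurement.

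***Discussion.***— We have characterized the exponential tails of work that one protocol can guarantee from independent copies of a known state. Thermal operations admit a single best protocol. For coherent states, Gibbs-preserving operations do not, and their trade-offs are described by the $\alpha$-$z$ divergences on $\mathcal T$. This also explains why several Rényi families occur in quantum testing: binary decisions probe one edge of the triangle, and convex profiles probe the other two.

Theorem 3 does not assume independence, so it may be useful for interacting systems. We have not evaluated it in that setting. It also remains open to combine the trade-off between rates with ignorance of the input, and to find a version of (5) that is tight up to universal constants.

## References

[1] M. Horodecki and J. Oppenheim, Nat. Commun. **4**, 2059 (2013).

[2] F. G. S. L. Brandão, M. Horodecki, J. Oppenheim, J. M. Renes and R. W. Spekkens, Phys. Rev. Lett. **111**, 250404 (2013).

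[3] K. Watanabe, B. Regula, M. Tomamichel and R. Takagi, *Reliability of asymptotic work extraction*, arXiv:2606.06318.

[4] M. Hayashi, Phys. Rev. A **76**, 062301 (2007); H. Nagaoka, arXiv:quant-ph/0611289; K. M. R. Audenaert, M. Nussbaum, A. Szkoła and F. Verstraete, Commun. Math. Phys. **279**, 251 (2008).

[5] K. M. R. Audenaert and N. Datta, J. Math. Phys. **56**, 022202 (2015).

[6] M. Nussbaum and A. Szkoła, Ann. Statist. **37**, 1040 (2009).

[7] K. Li, Ann. Statist. **44**, 1661 (2016).

[8] H.-C. Cheng and P.-C. Liu, *Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics*, arXiv:2606.06246.

[9] M. Hayashi and M. Tomamichel, J. Math. Phys. **57**, 102201 (2016); M. Mosonyi and F. Hiai, IEEE Trans. Inf. Theory **69**, 1074 (2023).

[10] P. Lipka-Bartosik, C. T. Chubb, J. M. Renes, M. Tomamichel and K. Korzekwa, PRX Quantum **5**, 020335 (2024).

[11] F. Verhagen, M. Tomamichel and E. Haapasalo, *Conditions for large-sample majorization of pairs of flat states in terms of α-z relative entropies* (2025).

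[12] S. Zeng, *Reliability is not free in universal quantum work extraction*, arXiv:2607.16702.

[13] G. Jaeger and A. Shimony, Phys. Lett. A **197**, 83 (1995).

[14] K. Ji and B. Regula, *Beyond Hoeffding and Chernoff: trading conclusiveness for advantages in quantum hypothesis testing* (2025).

[15] N. Shiraishi, J. Phys. A **53**, 425301 (2020).

[16] R. Bhatia, *Matrix Analysis* (Springer, 1997), Chapter IV.

[17] M. Nussbaum and A. Szkoła, Ann. Statist. **39**, 3211 (2011).

---

# Appendices

## A. Preliminaries

We write $M_{\le j}=\sum_{i\le j}M_i$ and $M_{\ge j}=\sum_{i\ge j}M_i$. Condition (1) implies $\operatorname{Tr}\tau M_{\ge j}\le2e^{-j}$. Profiles are lower semicontinuous, so the minima in $\mu(r,s)$ and in (7) exist.

Let $f:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $f(0)=0$. Rotfel'd's inequality [16] states that $\operatorname{Tr}f(A+B)\le\operatorname{Tr}f(A)+\operatorname{Tr}f(B)$ for $A,B\ge0$. If $X=\sum_{j=1}^kX_j$, then $X^\dagger X\le k\sum_jX_j^\dagger X_j$. Since also $f(kc)\le kf(c)$, we obtain
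$$\operatorname{Tr}f(X^\dagger X)\le k\sum_j\operatorname{Tr}f(X_j^\dagger X_j).\tag{A1}$$

### 1. Protocols as measurements (Proof of Proposition 1)

Let $\gamma$ be the thermal state of the battery, with populations $\gamma_j=\gamma_0e^{-j}$. A protocol $\Lambda$ has effects $M_j=\langle0|\Lambda^\dagger(|j\rangle\langle j|)|0\rangle$. Applying $\Lambda$ to $\gamma_0\,\tau\otimes|0\rangle\langle0|\le\tau\otimes\gamma$ gives (1).

Conversely, suppose $q_j:=\operatorname{Tr}\tau M_j\le e^{-j}$. We may assume $K\ge1$. Define a channel that first measures the battery energy. On outcome $0$, it measures $\{M_j\}$ and prepares $|j\rangle$. On any other outcome, it prepares the state
$$\frac{\gamma-\gamma_0\sum_jq_j|j\rangle\langle j|}{1-\gamma_0}.$$
This channel sends $\tau\otimes\gamma$ to $\gamma$ and has the required effects.

Thermal operations are time-translation covariant, so their effects commute with $H$. If the $M_j$ are diagonal in an energy eigenbasis, the channel above is dephasing in that basis followed by a classical Gibbs-preserving map. Both steps are thermal [1,15], as also used in Ref. [3]. ∎

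### 2. The optimal thermal protocol (Proof of Proposition 2)

For a thermal protocol, the event $W_n>nr$ is a test commuting with $\tau^{\otimes n}$, of thermal probability at most $2e^{-nr}$. Hence $E(r)\le B_{\rm TO}(r)$.

For the other direction, dephase $\rho^{\otimes n}$ between the eigenspaces of $\tau^{\otimes n}$. Order a joint eigenbasis of the two resulting states by likelihood ratio. Let $\Theta_j$ be the randomized Neyman–Pearson test in this basis with $\operatorname{Tr}\tau^{\otimes n}\Theta_j=e^{-j}$. It is optimal among tests that commute with $\tau^{\otimes n}$ and have thermal probability at most $e^{-j}$.

These tests are nested: $I=\Theta_0\ge\Theta_1\ge\cdots$. Therefore the effects $\Theta_j-\Theta_{j+1}$ for $j<n^2$, together with $\Theta_{n^2}$, define a thermal protocol by Proposition 1. Its exponent at $r$ is at least $B_{\rm TO}(r+\delta)\ge E(r+\delta)$ for every $\delta>0$. Right-continuity gives (2). ∎

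## B. One-shot optimal risk (Proof of Theorem 3)

### 1. Measurements from factorizations of the identity

The following lemma allows us to design a measurement separately for the two hypotheses. Its use of triangular factorization is related to the Gram–Schmidt measurements of Refs. [7,17]. The matrix $G$ in the proof is modeled on the secant updates of quasi-Newton methods.

**Lemma S.1.** *Let $S_j,T_j:\mathcal H\to\mathcal K_j$, $j=1,\dots,k$, be maps between finite-dimensional spaces such that*
$$\sum_jT_j^\dagger S_j=I,\qquad\sum_jS_j^\dagger S_j\le\kappa I,\qquad\sum_jT_j^\dagger T_j\le\kappa I .$$
*Then there is a POVM on $\mathcal H$ such that, for every $j$,*
$$M_{\le j}\le2\kappa\sum_{i\le j}S_i^\dagger S_i,\qquad\frac1{2\kappa}\sum_{i\ge j}T_i^\dagger T_i\le M_{\ge j}\le3\kappa\sum_{i\ge j}T_i^\dagger T_i.$$

*Proof.* Stack the maps into $S,T:\mathcal H\to\mathcal K=\bigoplus_j\mathcal K_j$. Then $T^\dagger S=I$ and $\|S\|^2,\|T\|^2\le\kappa$, so $\kappa\ge1$. Let $Q$ be the projector onto the range of $S$, and set
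$$G:=TT^\dagger+\kappa(I-Q).$$
Then $GS=T$ and $G\le2\kappa I$.

To bound $G$ from below, write $\chi\in\mathcal K$ as $S\eta+\zeta$ with $\zeta=(I-Q)\chi$. Then $\eta=T^\dagger\chi-T^\dagger\zeta$, and
$$\|\chi\|^2\le\kappa\|\eta\|^2+\|\zeta\|^2\le2\kappa\big(\|T^\dagger\chi\|^2+\kappa\|\zeta\|^2\big)+\|\zeta\|^2\le3\kappa\langle\chi|G|\chi\rangle .$$

Cholesky factorization, in reversed order, gives $G=L^\dagger L$ with $L$ invertible and block lower triangular. The bounds on $G$ give $\|L\|^2\le2\kappa$ and $\|L^{-1}\|^2\le3\kappa$. Since $L^\dagger LS=T$, we may define
$$V:=LS=(L^\dagger)^{-1}T .$$
It is an isometry, because $V^\dagger V=S^\dagger GS=S^\dagger T=I$. Put $M_j=V^\dagger P_jV$, where $P_j$ projects onto $\mathcal K_j$.

The matrix $L$ is lower triangular, while $L^\dagger$ and its inverse are upper triangular. Hence
$$P_{\le j}V=P_{\le j}L\,P_{\le j}S,\qquad P_{\ge j}T=P_{\ge j}L^\dagger P_{\ge j}V,\qquad P_{\ge j}V=P_{\ge j}(L^\dagger)^{-1}P_{\ge j}T .$$
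The three claimed inequalities follow, in this order, from the norm bounds on $L$ and $L^{-1}$. ∎

### 2. Upper bound on the risk

Write $\varphi(A,B,c):=c(A+B)+2\sqrt{cAB}$. For $A,B\ge0$ and $0<c\le1$, there are $\sigma,\sigma'\in(0,1]$ with
$$\sigma\sigma'=c,\qquad A\sigma+B\sigma'\le\varphi(A,B,c).\tag{B1}$$
To see this, assume by symmetry that $A\ge B$. The case $A=0$ is trivial. If $cA\le B$, take $\sigma=\sqrt{cB/A}\in[c,1]$, which gives the value $2\sqrt{cAB}$. If $cA>B$, take $\sigma=c$, which gives $cA+B\le cA+\sqrt{cAB}$.

Deleting an outcome whose two losses are both at least those of another outcome changes neither $R$ nor $F$. We may therefore assume that $u_j$ is nonincreasing and $v_j$ is nondecreasing in $j$.

Take a singular value decomposition of each term of $I=\sum_{a,b}\Pi'_b\Pi_a$. This gives
$$I=\sum_\iota\sqrt{c_\iota}\,|y_\iota\rangle\langle x_\iota| ,$$
where $x_\iota$ is a unit eigenvector of $\rho$ with eigenvalue $a_\iota$, and $y_\iota$ is a unit eigenvector of $\tau$ with eigenvalue $b_\iota$. For fixed $(a,b)$, the $x_\iota$ are orthonormal, and so are the $y_\iota$.

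Let $j(\iota)$ attain the minimum in (5). Choose $\sigma_\iota,\sigma'_\iota$ by (B1), with $A=u_{j(\iota)}a_\iota$, $B=v_{j(\iota)}b_\iota$ and $c=c_\iota$. With orthonormal vectors $|\iota\rangle$, define
$$S_j=\sum_{\iota:\,j(\iota)=j}\sqrt{\sigma_\iota}\,|\iota\rangle\langle x_\iota|,\qquad T_j=\sum_{\iota:\,j(\iota)=j}\sqrt{\sigma'_\iota}\,|\iota\rangle\langle y_\iota| .$$
Then $\sum_jT_j^\dagger S_j=I$. Moreover $\sum_jS_j^\dagger S_j\le\sum_{a,b}\Pi_a\le NI$, and likewise for the $T_j$. Lemma S.1 therefore applies with $\kappa=N$.

With $u_{k+1}=0$, summation by parts gives
$$\sum_ju_jM_j=\sum_j(u_j-u_{j+1})M_{\le j}\le2N\sum_ju_jS_j^\dagger S_j .$$
In the same way, $\sum_jv_jM_j\le3N\sum_jv_jT_j^\dagger T_j$. Taking traces against $\rho$ and $\tau$, we obtain
$$R\le3N\sum_\iota\big(u_{j(\iota)}a_\iota\sigma_\iota+v_{j(\iota)}b_\iota\sigma'_\iota\big)\le3NF .$$

### 3. Lower bound on the risk

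Fix an optimal POVM and a pair $(a,b)$. Put
$$X_j=\Pi'_bM_j\Pi_a,\qquad p_j=\operatorname{Tr}\Pi_aM_j,\qquad q_j=\operatorname{Tr}\Pi'_bM_j.$$
The operator $X_j$ is the product of the contractions $\Pi'_bM_j^{1/2}$ and $M_j^{1/2}\Pi_a$. Therefore $\|X_j\|_2^2\le\min\{p_j,q_j\}$ and $\|X_j\|_1\le\sqrt{p_jq_j}$. It follows that
$$\operatorname{Tr}\varphi(u_ja,v_jb,X_j^\dagger X_j)\le2(u_jap_j+v_jbq_j).$$

The function $f(c)=\min_j\varphi(u_ja,v_jb,c)$ is concave and nondecreasing, and it vanishes at $0$. Since $\sum_jX_j=\Pi'_b\Pi_a$, inequality (A1) bounds the $(a,b)$ term of $F$ by $2k\sum_j(u_jap_j+v_jbq_j)$. Summing over $(a,b)$ gives $F\le2kNR$. ∎

## C. Achievable profiles (Proof of Theorem 4)

From now on, $\Pi_a$ and $\Pi'_b$ are the spectral projectors of $\rho^{\otimes n}$ and $\tau^{\otimes n}$, and $N=(n+1)^d$.

### 1. Principal angles and $\alpha$-$z$ divergences

A *block of length $n$* is a quadruple $(a,b,c,m)$ with the following properties. The numbers $a>0$ and $b$ are eigenvalues of $\rho^{\otimes n}$ and $\tau^{\otimes n}$. The number $c>0$ and the integer $m\ge1$ are such that $\Pi'_b\Pi_a$ has at least $m$ squared singular values that are at least $c$. The *vector* of the block is
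$$\xi=-\frac1n\big(\log(mac),\ \log(mbc),\ \log(m^2abc)\big).$$
Let $\mathcal C\subset\mathbb R^3$ be the closure of the set of vectors of blocks of all lengths. Since $ma,mb,c\le1$, every $\xi\in\mathcal C$ satisfies
$$0\le\xi_1,\xi_2\le\xi_3\le\xi_1+\xi_2.\tag{C1}$$

Put $\theta(\alpha,z)=(z+\alpha-1,\ z-\alpha,\ 1-z)$. This affine map sends $\mathcal T$ onto $\{\theta\ge0:\theta_1+\theta_2+2\theta_3=1\}$. For any $\xi\in\mathbb R^3$,
$$\theta\cdot\xi=\alpha\xi_1+(1-\alpha)\xi_2-(1-z)(\xi_1+\xi_2-\xi_3).\tag{C2}$$

**Lemma S.2.**

*(a) A vector that occurs at length $n$ occurs at every multiple of $n$, and $\mathcal C$ is convex.*

*(b) For $\alpha\in[0,1]$ and $z>0$, we have $\psi(\alpha,z)=\inf_{\xi\in\mathcal C}\theta(\alpha,z)\cdot\xi$. In particular, $\psi$ is nonnegative, jointly concave and nondecreasing in $z$.*

*(c) For $\zeta\in\mathbb R^3$, exactly one of the following holds: some $\xi\in\mathcal C$ has $\xi_i<\zeta_i$ for $i=1,2,3$; or $\theta(\alpha,z)\cdot\zeta\le\psi(\alpha,z)$ for some $(\alpha,z)\in\mathcal T$.*

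*Proof.* (a) Take blocks $(a,b,c,m)$ and $(\tilde a,\tilde b,\tilde c,\tilde m)$ of lengths $n$ and $\tilde n$. We have $\Pi_{a\tilde a}\ge\Pi_a\otimes\Pi_{\tilde a}$, and similarly for $\Pi'$. Multiplying by projectors cannot increase singular values. Hence $(a\tilde a,b\tilde b,c\tilde c,m\tilde m)$ is a block of length $n+\tilde n$. Its vector is the average of the two vectors, weighted by length. Both claims follow by iterating.

(b) For a block, $e^{-n\theta\cdot\xi}=m\,a^\alpha b^{1-\alpha}c^z\le1$. Let $Y=(\tau^{(1-\alpha)/2z}\rho^{\alpha/2z})^{\otimes n}$, so that $\operatorname{Tr}|Y|^{2z}=e^{-n\psi}$. Then $Y$ is the sum, over $a>0$ and $b$, of
$$Y_{ab}=\Pi'_bY\Pi_a=a^{\alpha/2z}b^{(1-\alpha)/2z}\,\Pi'_b\Pi_a .$$
The singular values of $Y_{ab}$ are at most those of $Y$. This gives $\theta\cdot\xi\ge\psi$.

In the other direction, $\operatorname{Tr}|Y|^{2z}\le N^{4z+2}\max_{a,b}\operatorname{Tr}|Y_{ab}|^{2z}$. This follows from (A1) when $z\le1$, and from the triangle inequality for the Schatten norm when $z>1$. Let $c_1\ge c_2\ge\cdots$ be the nonzero squared singular values of $\Pi'_b\Pi_a$. Each $(a,b,c_m,m)$ is a block, so
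$$\operatorname{Tr}|Y_{ab}|^{2z}=\sum_m\frac1m\,\big(m\,a^\alpha b^{1-\alpha}c_m^z\big)\le(1+n\log d)\,e^{-n\inf_{\mathcal C}\theta\cdot\xi}.$$
Letting $n\to\infty$ proves the formula. Concavity holds because $\psi$ is an infimum of affine functions. Monotonicity follows from (C1) and (C2).

(c) By (b), the two alternatives exclude each other. Suppose the first fails. Then the convex set $\mathcal C$ is disjoint from the open orthant below $\zeta$. A separating hyperplane gives a nonzero $\theta\ge0$ with $\theta\cdot\zeta\le\inf_{\mathcal C}\theta\cdot\xi$. Normalizing $\theta$ and using (b) gives the second alternative. ∎

### 2. The pentagon criterion

To each $\xi\in\mathcal C$ associate the pentagon
$$P(\xi):=\{(x,y)\in[0,\infty)^2:\ x\le\xi_1,\ y\le\xi_2,\ x+y\le\xi_3\}.$$
For a finite set $\Gamma\subset[0,\infty)^2$, let $R_n(\Gamma)$ be the optimal risk for $\rho^{\otimes n}$ and $\tau^{\otimes n}$, with one outcome of losses $(e^{nx},e^{ny})$ for each $(x,y)\in\Gamma$.

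**Lemma S.3.**

*(a) Suppose $\Gamma$ contains a point with $y=0$ and meets the pentagon of every block of length $n$. Then*
$$R_n(\Gamma)\le L_n:=12(n+1)^{3d}(1+n\log d).$$

*(b) If $\Gamma$ misses the pentagon of some block, then $R_n(\Gamma)$ grows exponentially along a subsequence.*

*Proof.* For a block of length $n$ with vector $\xi$,
$$m\,\varphi(e^{nx}a,e^{ny}b,c)=e^{n(x-\xi_1)}+e^{n(y-\xi_2)}+2e^{n(x+y-\xi_3)/2}.\tag{C3}$$

(a) For $a>0$, (C3) shows that the $m$-th largest squared singular value of $\Pi'_b\Pi_a$ contributes at most $4/m$ to (5). For $a=0$, the point with $y=0$ bounds this contribution by $b\le1/m$. Hence $F\le4N^2(1+n\log d)$, and the upper bound of Theorem 3 applies.

(b) By Lemma S.2(a), the vector of the given block occurs at all multiples of its length. At these lengths, $F$ is at least the minimum of (C3) over $\Gamma$. Every point of $\Gamma$ makes one of the three exponents positive. Now apply the lower bound of Theorem 3. ∎

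### 3. Proof of the characterization

We show that both achievability and criterion (6) are equivalent to the following statement.

**(P)** For every $\xi\in\mathcal C$, there is $t\ge0$ with $(E(t),t)\in P(\xi)$.

By compactness and the lower semicontinuity of $E$, it is enough to check (P) on vectors of blocks.

*(P) implies achievability.* Fix $n$, and let $\Gamma$ consist of the points $\big(E(\frac{j+1}{n}),\frac jn\big)$ for $j=0,\dots,K$. If $(E(t),t)$ lies in a pentagon, so does the point with $j=\lfloor nt\rfloor$. Lowering $c$ only enlarges the pentagon of a block, so only finitely many blocks of length $n$ need to be considered. Thus Lemma S.3(a) applies when $K$ is large enough.

We obtain a POVM with
$$\operatorname{Tr}\tau^{\otimes n}M_j\le L_ne^{-j},\qquad\operatorname{Tr}\rho^{\otimes n}M_{\le j}\le L_ne^{-nE((j+1)/n)} .$$
Let $\ell=\lceil\log L_n\rceil=O(\log n)$, and assign the yield $\max\{j-\ell,0\}$ to outcome $j$. The resulting POVM satisfies (1), and
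$$\Pr[W_n\le nr]\le L_n\exp\Big(-nE\big(r+\tfrac{\ell+1}{n}\big)\Big)\qquad\text{for all }r\ge0 .$$
Right-continuity gives (2).

*Achievability implies (P).* Suppose (P) fails for the vector $\xi$ of a block. Then the lower semicontinuous function
$$t\mapsto\max\{E(t)-\xi_1,\ t+E(t)-\xi_3\}$$
is positive on $[0,\xi_2]$. It is therefore at least some $\eta>0$ on an interval $[0,s]$ with $s>\xi_2$.

Choose an integer $k$ with $\delta:=s/k<\eta$. Let $\Gamma$ consist of $(0,s)$ and the points $(E((i+1)\delta),i\delta)$ for $0\le i<k$. Then $\Gamma$ misses $P(\xi)$.

Given protocols that achieve $E$, group their outcomes according to whether $W_n/n$ lies in $[s,\infty)$ or in one of the intervals $[i\delta,(i+1)\delta)$. By (1) and (2), this measurement shows that $R_n(\Gamma)\le e^{o(n)}$. This contradicts Lemma S.3(b).

*(P) is equivalent to (6).* By Lemma S.2(c), criterion (6) fails exactly when there are $0\le r\le s$ and $\xi\in\mathcal C$ with
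$$\xi_1<E(r),\qquad\xi_2<s,\qquad\xi_3<\mu(r,s).\tag{C4}$$
These three inequalities exclude $(E(t),t)$ from $P(\xi)$ for $t\le r$, for $t\ge s$ and for $r\le t\le s$, respectively. So (C4) implies that (P) fails.

Conversely, suppose (P) fails at $\xi$. The sets
$$U=\{t:E(t)>\xi_1\},\qquad U'=\{t:t+E(t)>\xi_3\}$$
are open in $[0,\infty)$ and cover $[0,\xi_2]$. Hence they cover $[0,s]$ for some $s>\xi_2$. Since $\xi_3\ge\xi_1$, we have $0\in U$. Thus $U=[0,r_1)$ for some $r_1\in(0,\infty]$.

If $s<r_1$, take $r=s$. Then $\mu(s,s)>\xi_1+\xi_2\ge\xi_3$, and (C4) holds. Otherwise $[r_1,s]\subset U'$. By openness, $[r,s]\subset U'$ for some $r\in[0,r_1)$, and (C4) holds again.

### 4. The upper tail

Let $\{M_j\}$ be the effects of protocols that achieve $E$. Take $r=s>D$ in (6), and use $\psi(\alpha,z)\le\psi(\alpha,1)\le(1-\alpha)D$. This gives $E(r)=0$. By right-continuity, $E$ vanishes on $[D,\infty)$.

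Let $M'_j$ be the effect of the thermal protocol of Appendix A.2 when $j\ge nD$, and zero otherwise. The operator $\Omega=\sum_jM'_j$ commutes with $\tau^{\otimes n}$. Pad both families with zeros to a common length, and apply Lemma S.1 with $\kappa=2$ to
$$S_j=\begin{pmatrix}M_j^{1/2}\\ (M'_j/2)^{1/2}\end{pmatrix},\qquad T_j=\begin{pmatrix}M_j^{1/2}(I-\Omega/2)\\ (M'_j/2)^{1/2}\end{pmatrix}.$$
Since $(I-\Omega/2)\tau^{\otimes n}(I-\Omega/2)\le\tau^{\otimes n}$, the resulting POVM $\{M''_j\}$ satisfies
$$\operatorname{Tr}\tau^{\otimes n}M''_{\ge j}\le15e^{-j},\qquad M''_{\le j}\le4M_{\le j}\ \ (j<nD),\qquad M''_{\ge j}\ge\tfrac18\Theta_j\ \ (nD\le j\le n^2).$$

Assign the yield $\max\{j-3,0\}$ to outcome $j$. The first inequality gives (1). The second, with right-continuity, shows that $E$ is still achieved. The third shows that $\Pr[W_n\ge nr]$ has exponent at most $B^*(r+\delta)$ for all $r>D$ and $\delta>0$. Finally, $B^*$ is continuous, and no protocol has a smaller exponent. ∎

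## D. Consequences of the characterization

### 1. Comparison of states (Proof of Corollary 5)

Sufficiency is immediate from (6). For necessity, suppose $\psi<\psi'$ at a point of $\mathcal T$ with coefficient vector $\theta$. By Lemma S.2(b), there are $\xi\in\mathcal C$ and $\eta>0$ such that $\zeta=\xi+(\eta,\eta,\eta)$ satisfies $\theta\cdot\zeta\le\psi'$ at that point. Define
$$E(t)=\min\{\zeta_1,\zeta_3-t\}\ \text{ for }t<\zeta_2,\qquad E(t)=0\ \text{ for }t\ge\zeta_2 .$$
This is a profile by (C1). It violates (P) at $\xi$, so it is not achievable from $\rho$.

Now let $\xi'$ be any point of the set $\mathcal C'$ of the second system. Since $\theta\cdot\xi'\ge\theta\cdot\zeta$, we have $\xi'_i\ge\zeta_i$ for some $i$. If $\xi'_1\ge\zeta_1$, take $t=0$. If $\xi'_2\ge\zeta_2$, take $t=\zeta_2$. Otherwise $\xi'_3\ge\zeta_3$, and we take $t=\xi'_2$, for which $E(t)\le\xi'_3-\xi'_2\le\xi'_1$. In each case, (C1) gives $(E(t),t)\in P(\xi')$. So $E$ is achievable from $\rho'$. ∎

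### 2. Convex profiles (Proof of Corollary 6)

If $(E(t),t)\in P(\xi)$ and $(\alpha,z)\in\mathcal T$, then
$$\alpha E(t)+(1-\alpha)t=\theta\cdot\big(E(t),\,t,\,t+E(t)\big)\le\theta\cdot\xi .$$
Thus (P) and Lemma S.2(b) imply (7).

Conversely, let $E$ be convex and satisfy (7). Letting $\alpha\to1$ shows that $\inf E=0$. Fix $r\le s$. If $s=0$, then (6) holds at $(\alpha,z)=(0,1)$. If $E(r)=0$, it holds at $(1,1)$.

Otherwise, let $t_0$ attain $\mu(r,s)$. By the optimality condition for a convex function on an interval, $E$ has a subgradient $-\lambda\le0$ at $t_0$ for which one of the following holds:

- $\lambda=1$;
- $\lambda<1$ and $t_0=r$;
- $\lambda>1$ and $t_0=s$.

The value $\lambda=0$ is impossible, since it would give $E(r)=\inf E=0$. Put $\alpha=1/(1+\lambda)$ and $z=\max\{\alpha,1-\alpha\}$. Then $t_0$ attains the minimum in (7). Moreover, $\theta_1=0$ unless $t_0=r$, and $\theta_2=0$ unless $t_0=s$. The left side of (6) therefore equals $\alpha E(t_0)+(1-\alpha)t_0$, and (7) gives (6). ∎

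### 3. Inconclusive outcomes (Proof of Corollary 8)

Let $\Gamma=\{(x,0),(x',y'),(0,y)\}$. The required tests exist exactly when $R_n(\Gamma)\le e^{o(n)}$. By Lemma S.3, this holds exactly when $\Gamma$ meets every pentagon.

By (C1), $\Gamma$ misses $P(\xi)$ exactly when $\xi$ is strictly smaller, in every coordinate, than one of
$$(x',\,y,\,x'+y),\qquad(x,\,y',\,x+y'),\qquad(x,\,y,\,x'+y').$$
Apply Lemma S.2(c) to each of these vectors. For the first two, $\theta\cdot\zeta$ does not depend on $z$, by (C2). Since $\psi$ is nondecreasing in $z$, we may take $z=1$ for them. ∎

## E. Separation in the optimal statistics (Proof of Theorem 7)

The matrix in (3) is positive definite on the support of $\rho$. Hence $\psi$ is real analytic for $\alpha\in(0,1]$ and $z>0$.

For $0<\alpha<1$, direct expansion gives
$$e^{-\psi(\alpha,1)}-e^{-\psi(\alpha,2)}=\tfrac12\big\|[\rho^{\alpha/2},\tau^{(1-\alpha)/2}]\big\|_2^2>0 .$$
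By concavity,
$$w(\alpha):=\partial_z\psi(\alpha,1)\ge\psi(\alpha,2)-\psi(\alpha,1)>0.$$
It also follows that $\psi(\alpha,\cdot)$ is strictly increasing on $(0,1]$.

### 1. Proof of part (i)

Let $f(\alpha)=\psi(\alpha,1)$. Then $f(0)=D_{\min}$, $f(1)=0$ and $f'(1)=-D$. Since $D_{\min}<D$, this concave analytic function is not affine, so it is strictly concave.

Write its tangent line at $\alpha$ as $\alpha'\mapsto\alpha'x(\alpha)+(1-\alpha')y(\alpha)$, where
$$x=f+(1-\alpha)f',\qquad y=f-\alpha f' .$$
The function $x$ is strictly decreasing, and $y$ increases strictly from $D_{\min}$ to $D$. By (4), $x(\alpha)=B_{\rm GPO}(y(\alpha))$, with unique maximizer $\alpha$. In particular $y(\alpha_*)=r_*$. We write $x_*=x(\alpha_*)$.

By (C2), the tangent plane of $\psi$ at $(\alpha,1)$ is $\theta\cdot(x,\,y,\,x+y-w)$, with $x,y,w$ evaluated at $\alpha$. It lies above $\psi$. Theorem 4 therefore gives, for every achievable profile and all $r\le s$,
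$$E(r)>x(\alpha)\ \text{ and }\ s>y(\alpha)\quad\Longrightarrow\quad\mu(r,s)\le x(\alpha)+y(\alpha)-w(\alpha).\tag{E1}$$

*The drop.* Take $\alpha>\alpha_*$, $r<r_*$ and $s>y(\alpha)$. Then (E1) applies, and $\mu(r,s)\ge r+E(s)$. Let $r\uparrow r_*$, $\alpha\downarrow\alpha_*$ and $s\downarrow r_*$. Right-continuity gives $E(r_*)\le x_*-w(\alpha_*)$.

*The plateau.* Suppose $E(r)>x_*$ for some $r\ge0$ with $r_*-w(\alpha_*)<r<r_*$. For $\alpha<\alpha_*$ close enough to $\alpha_*$,
$$E(r)>x(\alpha),\qquad r<y(\alpha),\qquad x(\alpha)+y(\alpha)-w(\alpha)<r+x_* .$$
For $s\in(y(\alpha),r_*)$, the hypothesis on $E$ gives $\mu(r,s)\ge r+x_*$. This contradicts (E1). Right-continuity includes the left endpoint of the plateau. ∎

If $\rho=|\phi\rangle\langle\phi|$, then $\psi=-z\log\langle\phi|\tau^{(1-\alpha)/z}|\phi\rangle$ is homogeneous of degree one in $(1-\alpha,z)$. Its tangent planes therefore vanish at $(\alpha,z)=(1,0)$. This gives $w=x$, as stated in the main text.

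### 2. Proof of part (ii)

Let $g(\alpha)=\psi(\alpha,\alpha)$. Since $\rho$ has full rank, $f(0)=0$. As $0\le g\le f$, we get $g(0^+)=g(1)=0$. Also $g'(1)=-D\neq0$, so the concave analytic function $g$ is strictly concave.

The intercept $\tilde y(\alpha)=g(\alpha)-\alpha g'(\alpha)$ of its tangent line increases continuously and strictly from $0$ to $D$. The maximizer in $B_{\rm TO}(\tilde y(\alpha))$ is $\alpha$, so $r_c=\tilde y(\frac12)$.

For each $t\ge0$, the line $\alpha\mapsto\alpha B_{\rm TO}(t)+(1-\alpha)t$ lies above $g$, by (4). It can touch $g$ at $\alpha\in(0,1)$ only if it is the tangent there, which forces $t=\tilde y(\alpha)$.

*No gain above $r_c$.* Let $E\ge B_{\rm TO}$ be achievable, and let $\alpha\in[\frac12,1)$. By (7), there is $t$ with
$$g(\alpha)\le\alpha B_{\rm TO}(t)+(1-\alpha)t\le\alpha E(t)+(1-\alpha)t\le g(\alpha).$$
Hence $t=\tilde y(\alpha)$ and $E(t)=B_{\rm TO}(t)$. This covers $[r_c,D)$. Both functions vanish on $[D,\infty)$, by (4) and Appendix C.4.

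*A gain below $r_c$.* Let $\ell$ be the tangent line of $g$ at $\frac12$, and define
$$h(\alpha)=\begin{cases}\min\{\psi(\alpha,1-\alpha),\ \ell(\alpha)\},&0\le\alpha\le\frac12,\\ g(\alpha),&\frac12\le\alpha\le1.\end{cases}$$
This function is concave on each half, lies below $\ell$, and meets $\ell$ at $\frac12$. So it is concave on $[0,1]$, with $h(0)=h(1)=0$. On $(0,\frac12)$ we have $h>g$, because $\psi$ is strictly increasing in $z$ and $g$ is strictly concave.

Set
$$E(r)=\sup_{0<\alpha\le1}\frac{h(\alpha)-(1-\alpha)r}{\alpha}.$$
We have $\ell(0)=r_c>0$ and $\psi(\alpha,1-\alpha)=\alpha\widetilde D_{1-\alpha}(\tau\|\rho)$. Therefore
$$E(0)=\lim_{\alpha\downarrow0}\frac{h(\alpha)}{\alpha}=D(\tau\|\rho)<\infty.$$
So $E$ is a convex profile, and $E\ge B_{\rm TO}$. For $0<r<r_c$, the maximizer in $B_{\rm TO}(r)$ lies in $(0,\frac12)$, which gives $E(r)>B_{\rm TO}(r)$.

It remains to check (7). Given $\alpha\in(0,1)$, take a supporting line $\alpha'\mapsto\alpha'x+(1-\alpha')t$ of $h$ at $\alpha$. Then $t\ge h(0)=0$ and $E(t)\le x$. Hence
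$$\alpha E(t)+(1-\alpha)t\le h(\alpha)\le\psi\big(\alpha,\max\{\alpha,1-\alpha\}\big).$$
By Corollary 6, $E$ is achievable. ∎
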